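# A KANTOROVICH-TYPE THEOREM FOR LARGE SYSTEMS WITH PRESCRIBED NONLINEARITY AND RANDOMLY ROTATED LINEAR PART

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study Newton's method for $N$ real equations whose nonlinear part is deterministic and whose Jacobian at the starting point is multiplied by a random orthogonal matrix. As $N\to\infty$, the inner products of the iterates follow a deterministic recursion, as long as that recursion stays regular. If it converges to a regular point, Newton's method converges quadratically to an exact solution with probability tending to one. This applies, along subsequences, to all operators satisfying centered conditions on $F''$ with fixed constants. It also applies to smooth componentwise nonlinearities, and to normalized polynomial systems of bounded degree under a spreading condition. For the latter we obtain a criterion using only derivatives at the starting point, which can admit residuals of order $\sqrt N$ times those admitted by Kantorovich. Under a sign condition, and apart from a borderline case, the criterion is also necessary for the iterates to stay in a ball on which the majorant decreases.

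2020 *Mathematics Subject Classification*: 65H10, 65J15, 60B20.
*Key words and phrases*: Newton's method, Kantorovich hypothesis, centered conditions, random orthogonal matrix.

**1. Introduction.** Let $F$ be a twice differentiable operator from an open ball $U(x_0,R)$ of the Euclidean space $\mathbb R^N$ into $\mathbb R^N$, with $F'(x_0)$ invertible. We ask whether a solution of

$$F(x)=0 \tag{1}$$

is found by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\quad(n\ge0). \tag{2}$$

Take $x_0=0$ and put $G(x)=x-F'(0)^{-1}F(x)$. Two known sufficient conditions read as follows.

CONDITION A (Kantorovich [11]). $\|G(0)\|\le a$, the derivative $G'$ is $l$-Lipschitz, and $2al\le1$.

If also $2a<R$, then (2) converges to a solution $x^*$, and

$$\|x_n-x^*\|\le 2a(2al)^{2^n-1}. \tag{3}$$

CONDITION B (Argyros [1], in its main form). For all $x$,

$$\|G(0)\|\le a,\quad \|G''(0)\|\le b,\quad \|G'(x)\|\le c\|x\|,\quad \|G''(x)-G''(0)\|\le d\|x\|, \tag{4}$$

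and $2a\max\{c,b+2ad\}\le1$.

The purpose of Condition B is to decide convergence from information centered at $x_0$ when Condition A is silent. Other criteria involving $F''(x_0)$ are given in [8]–[10]. All of them use operator norms and compare $F$ with a scalar worst case. When they fail, the question of convergence stays open.

We consider that question for most members of a family which these criteria cannot tell apart. For an orthogonal matrix $Q$ let

$$F_Q(x)=F(x)+F'(0)(Q^T-I)x. \tag{5}$$

Only the linear part has changed, from $F'(0)$ to $F'(0)Q^T$. Newton's method for $F_Q$ is Newton's method for

$$x=\Phi(x),\qquad \Phi=QG, \tag{6}$$

so $a,b,c,d,l$ do not depend on $Q$. From now on $Q$ is Haar distributed, $G=G_N$ is deterministic, and $x_n$ denotes the Newton iterates for (6) from $x_0=0$. "With high probability" means with probability tending to $1$ as $N\to\infty$.

Example 1.1. Let $G(x)=u+\sqrt N\,x\circ x$, where $\circ$ is the componentwise product, $\|u\|=a>0$, and the components of $u$ sum to zero. Then $b=c=l=2\sqrt N$ and $d=0$, so Conditions A and B require $a\le1/(4\sqrt N)$. We shall see that, with high probability, the iterates converge quadratically within $U(0,1/\sqrt6)$ if $a<1/\sqrt{12}$. If $a>1/\sqrt{12}$, they leave any given smaller concentric ball.

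A *model* is a Fréchet differentiable map $\Psi$ from the ball $U(0,R)$ of real $\ell^2$ into $\ell^2$, where $0<R\le\infty$, such that $\Psi'$ is Lipschitz on each smaller ball and

$$\langle\Psi(x),\Psi(y)\rangle=\kappa(\|x\|^2,\|y\|^2,\langle x,y\rangle) \tag{7}$$

for some function $\kappa(s,t,q)$.

CONDITION C. The maps $G=G_N:U(0,R)\subseteq\mathbb R^N\to\mathbb R^N$ are differentiable, and $\Psi$ is a model. Let $E$ be a uniformly distributed subspace of dimension $m=\lceil(\log N)^3\rceil$, and let $E_r=E\cap\overline U(0,r)$. For every $r<R$ there is a constant $L\ge1$ such that

$$\|G'(x)-G'(y)\|\le N^L\|x-y\|\quad\text{on }\overline U(0,r), \tag{8}$$

with high probability

$$\|(G'(x)-G'(y))h\|\le L\|x-y\|\,\|h\|\quad\text{for all }x,y\in E_r,\ h\in E, \tag{9}$$

and

$$\sup_{x,y\in E_r}\big|\langle G(x),G(y)\rangle-\kappa(\|x\|^2,\|y\|^2,\langle x,y\rangle)\big|\to0\quad\text{in probability.} \tag{10}$$

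Here we do not require $G'(0)=0$. Proposition 3.1 shows that *every* sequence satisfying (4) with fixed constants has a subsequence satisfying Condition C. It also covers classes, including Example 1.1, whose constants grow like powers of $N$.

Under Condition C, Theorem 2.5 reduces Newton's method for (6) to a recursion determined by $\kappa$, provided the recursion is regular. When $\kappa$ is a power series, Theorem 2.7 gives a scalar convergence criterion, with a converse if the coefficients are nonnegative.

The closest probabilistic results known to us are the state evolution theorems for message passing [3], [16], and for first-order and strongly convex–concave saddle point updates with Gaussian data [5]. A Newton step for (6) inverts a nonsymmetric matrix which depends on $Q$ through all earlier steps, and it is not of these types. Zeros of Gaussian systems are counted in [2] and computed by other algorithms in [14]. Random rotations of fixed equations are used for continuation methods in [12].

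We borrow the conditioning argument of [3], [16], the treatment of outlying eigenvalues in [4], and the random norm test of [6]. The sorting of monomials in Lemma 2.6 is related to the tree description of Newton's method in [7].

**2. Convergence analysis.** Let $\Psi$ be a model. Difference quotients in (7) show that the Gram matrix of finitely many vectors $\Psi(z_i),\Psi'(z_i)h_i$ is a function of the Gram matrix of the $z_i,h_i$. This function is continuous, since a Gram matrix is realized by the columns of its square root. We may therefore define continuous functions

$$\varphi(t)=\|\Psi(x)\|^2,\qquad \chi(t)=\|\Psi'(x)h\|^2\qquad(\|x\|^2=t,\ \|h\|=1,\ h\perp x).$$

The function $\varphi$ is $C^1$ for $t>0$, and

$$\langle\Psi'(x)h,\Psi(x)\rangle=\varphi'(\|x\|^2)\langle h,x\rangle\quad(x\ne0,\ h\in\ell^2). \tag{11}$$

Call $\xi\in U(0,R)$ *regular* if $\chi(\|\xi\|^2)<1$ and $I-\Psi'(\xi)$ is invertible. Put $\xi_0=0$. As long as $\xi_n$ is regular, define the next Newton iterate of the model by

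$$\xi_{n+1}=\Psi(\xi_n)+\Psi'(\xi_n)v_n,\qquad v_n=\xi_{n+1}-\xi_n. \tag{12}$$

LEMMA 2.1. *Let $\xi\in U(0,R)$. Suppose either that $\xi=\xi_n$ and $S=\operatorname{span}(\xi_0,\dots,\xi_n)$, or that $\xi=\Psi(\xi)\neq0$ and $S=\mathbb R\xi$. Let $\Pi$ be the orthogonal projection onto $S$, let $M=\Pi\Psi'(\xi)|_S$, and write $\chi=\chi(\|\xi\|^2)$. For $h\perp S$ and $u\in S$,*

$$\Psi'(\xi)h\perp S,\qquad \Psi'(\xi)h\perp\Psi(\xi)+\Psi'(\xi)u,\qquad \|\Psi'(\xi)h\|^2=\chi\|h\|^2. \tag{13}$$

*If $\chi<1$, then $\xi$ is regular exactly when $I-M$ is invertible, and $\Psi'(\xi)$ has spectral radius less than $1$ whenever $M$ does. In the second case $M=\varphi'(\|\xi\|^2)$.*

Proof. For $y,u\in S$ with $\|y\|<R$, replacing $h$ by $-h$ preserves the Gram matrix of $\xi,y,u,h$. Hence $\Psi'(\xi)h\perp\Psi(y)+\Psi'(y)u$. In both cases $S$ is spanned by vectors of this form, which gives (13). Thus $\Psi'(\xi)$ is block triangular, with diagonal blocks $M$ and an operator of norm $\sqrt\chi$. The last assertion follows from (11). ■

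With $\xi=\xi_n$, relations (12) and (13) give

$$(I-M)\Pi v_n=\Pi(\Psi(\xi_n)-\xi_n), \tag{14}$$

$$(1-\chi)\|v_n-\Pi v_n\|^2=\|\Psi(\xi_n)+\Psi'(\xi_n)\Pi v_n\|^2-\|\xi_n+\Pi v_n\|^2. \tag{15}$$

By (12), all coefficients here are determined by $\kappa$ and the Gram matrix of $\xi_0,\dots,\xi_n$. So (14)–(15) is a recursion for that Gram matrix. Its $n$th step consists of a linear system of order at most $n$ and one scalar equation.

LEMMA 2.2. *Let $g$ be uniform on the unit sphere and independent of $Q$. Suppose that each of the vectors $u_i$, $1\le i<m$, is a measurable function of $g,Qu_1,\dots,Qu_{i-1}$. Then $g$ and all $Qu_i$ lie in a uniformly distributed subspace of dimension $m$.*

Proof. Orthonormalize the $u_i$ in order. When a remainder vanishes, choose measurably any unit vector orthogonal to the preceding ones. The resulting $\tilde u_i$ is a function of $g,Q\tilde u_1,\dots,Q\tilde u_{i-1}$.

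By induction and invariance of Haar measure, given these data, $Q$ is a uniformly distributed isometry from $\{\tilde u_j:j<i\}^\perp$ onto $\{Q\tilde u_j:j<i\}^\perp$. So $Q\tilde u_i$ is uniform on the unit sphere of the latter space. Hence $(Q\tilde u_i)$ is a uniform orthonormal frame independent of $g$. Take its span together with $g$. ■

Assume Condition C and fix $r<R$. Choose positive $\varepsilon_N\to0$ so that, with high probability, (9) holds and the supremum in (10) is at most $\varepsilon_N$. Call such a subspace $E$ *good*. The symbols $O$ and $o$ below are uniform over all good $E$ and all $Q$.

LEMMA 2.3. *Let $E$ be good and $r'<r$. Consider bounded lists $(z_i,h_i)$ in $E$ and $(\hat z_i,\hat h_i)$ in $\ell^2$, of fixed length, with $\|z_i\|,\|\hat z_i\|\le r'$. If their Gram matrices differ by $o(1)$, then so do the Gram matrices of*

$$(\Phi(z_i),\Phi'(z_i)h_i)\quad\text{and}\quad(\Psi(\hat z_i),\Psi'(\hat z_i)\hat h_i),$$

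*uniformly in the lists.*

Proof. By uniform continuity we may assume that the first two Gram matrices are equal. Replace the derivatives by difference quotients with step $\varepsilon_N^{1/3}$. By (9) and the smoothness of $\Psi$, each vector changes by $O(\varepsilon_N^{1/3})$. The new inner products for $\Phi$ and for $\Psi$ differ by $O(\varepsilon_N^{1/3})$, and those for $\Psi$ are bounded. ■

The next lemma replaces the Neumann series, which diverges if $M$ has large eigenvalues.

LEMMA 2.4. *Let $0<\theta<1$ and $C>0$, and let $M$ be a real $\nu\times\nu$ matrix, $\nu\ge0$, with $I-M$ invertible. There exist $\varepsilon,\beta>0$ and a real polynomial $\pi$ with $\pi(1)=1$, depending only on these data, with the following property.*

*Let $A:\mathbb R^N\to\mathbb R^N$ and $P:\mathbb R^N\to\mathbb R^\nu$ be linear, with $\|P\|\le C$ and*

$$\|Ah\|\le\theta\|h\|+C\|Ph\|,\qquad \|PAh-MPh\|\le\varepsilon\|h\|\qquad(h\in E). \tag{16}$$

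*For $K\ge1$ put $\sigma(z)=(1-\pi(z)^K)/(1-z)$. If $A^jh\in E$ for $0\le j\le K\deg\pi$, then*

$$\|\pi(A)^Kh\|\le2^{-K}\|h\|,\qquad\|\sigma(A)h\|\le\beta\|h\|. \tag{17}$$

Proof. Let $\pi_0(z)=\det(zI-M)/\det(I-M)$ and $\pi(z)=z^k\pi_0(z)$. Suppose $A^jh\in E$ for $j\le\deg\pi$, and put $u=\pi_0(A)h$. On $E$ the norm of $A$ is at most $1+C^2$. So $\|u\|\le C'\|h\|$, with $C'$ independent of $k$.

Repeated use of the second inequality in (16), together with $\pi_0(M)=0$, gives $\|PA^ju\|\le C_k\varepsilon\|h\|$ for $j<k$. The first inequality then gives

$$\|\pi(A)h\|=\|A^ku\|\le(C'\theta^k+kCC_k\varepsilon)\|h\|.$$

Choose $k$, and then $\varepsilon$, to make the factor at most $1/2$. Iteration proves the first estimate in (17). The second follows from $\sigma(z)=\frac{1-\pi(z)}{1-z}\sum_{j<K}\pi(z)^j$. ■

Our main result is the following.

THEOREM 2.5. *Assume Condition C, with $\Psi(0)\ne0$.*

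(i) *If $\xi_0,\dots,\xi_{n_0-1}$ are regular, then with high probability $x_1,\dots,x_{n_0}$ are well defined, and $\langle x_i,x_j\rangle\to\langle\xi_i,\xi_j\rangle$ in probability for $i,j\le n_0$.*

(ii) *Suppose that all $\xi_n$ are regular and converge to a regular point $\xi^*$. There are $C_0$ and $\omega\in(0,1)$, independent of $N$, such that with high probability all $x_n$ are well defined, converge to a solution $x^*$ of* (6), *and satisfy*

$$\|x_n-x^*\|\le C_0\,\omega^{2^n}\quad(n\ge0). \tag{18}$$

*Moreover $\sup_{i,j}|\langle x_i,x_j\rangle-\langle\xi_i,\xi_j\rangle|\to0$ in probability.*

(iii) *Conversely, suppose that every point of $\overline U(0,r)\subset\ell^2$ is regular, and let $\alpha_n\to0$. Consider the event that all $x_n$ exist, lie in $\overline U(0,r)$, and satisfy $\|x_k-x_n\|\le\alpha_n$ for $k\ge n$. If its probability does not tend to zero, then the hypothesis of* (ii) *holds.*

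Proof. We prove (i) and (ii) together. The idea is to approximate Newton's method by a computation which multiplies fewer than $m$ vectors by $Q$.

*Step 1: choices independent of $N$.* Fix $r<R$ larger than $\max_{n<n_0}\|\xi_n\|$ in case (i), and larger than $\sup_n\|\xi_n\|$ in case (ii). For each regular $\xi_n$ take $S_n,M_n$ from Lemma 2.1, and an orthonormal basis of $S_n$. Let $\pi_n$ be the polynomial of Lemma 2.4 for $M_n$, some $\theta\in(\chi(\|\xi_n\|^2)^{1/2},1)$, and $C=2+\|\Psi'(\xi_n)\|$.

In case (ii), $\xi^*=\Psi(\xi^*)\neq0$ by (12), and $M_*=\varphi'(\|\xi^*\|^2)\ne1$ by Lemma 2.1. Let $B$ bound $\|\Psi'\|$ on $\overline U(0,r)$. Apply Lemma 2.4 to $M_*$, some $\theta_*\in(\chi(\|\xi^*\|^2)^{1/2},1)$, and $C=r+2B/\|\xi^*\|$. This gives $\pi_*,\varepsilon_*,\beta_*$.

Choose a positive $\delta<\min\{\|\xi^*\|/2,\ r-\|\xi^*\|\}$ such that

$$\chi(t)^{1/2}<\theta_*,\qquad B\delta+r|\varphi'(t)-M_*|<\varepsilon_*\qquad\text{whenever }\big|\sqrt t-\|\xi^*\|\big|\le\delta.$$

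Put $\eta=\min\{\delta,\ \delta/(2\beta_*),\ 1/(L\beta_*^2)\}$. Choose $n_0\ge1$ with

$$\|\xi_{n_0}-\xi^*\|<\delta/4,\qquad\|\Psi(\xi_{n_0})-\xi_{n_0}\|<\eta/4.$$

For $n\ge n_0$, replace $\pi_n$ by $\pi_*$.

*Step 2: an auxiliary sequence.* Let $K=\lceil(\log N)^2\rceil$. Put $n_1=n_0-1$ in case (i), and $n_1=\lceil\frac32\log_2\log N\rceil$ in case (ii). In both cases $2^{n_1}=o(K)$ and $n_1\log N=o(K)$.

Let $\sigma_n(z)=(1-\pi_n(z)^K)/(1-z)$. Starting from $y_0=0$, define for $n\le n_1$

$$A_n=\Phi'(y_n),\quad\rho_n=\Phi(y_n)-y_n,\quad w_n=\sigma_n(A_n)\rho_n,\quad y_{n+1}=y_n+w_n. \tag{19}$$

Stop if $\|y_n\|>r$. We have

$$\Phi(y_n)+A_nw_n-y_{n+1}=\pi_n(A_n)^K\rho_n. \tag{20}$$

Take $g$ as in Lemma 2.2. Computing all $\Phi(y_n)$, $A_n^j\rho_n$ and $A_n^jg$, for $j\le K\deg\pi_n$, takes $O(K(n_1+1))=o(m)$ multiplications by $Q$. By Lemma 2.2 these vectors, and hence all $y_n,w_n$, lie in a uniformly distributed subspace $E$. With high probability $E$ is good. We assume this, and that $N$ is large.

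*Step 3: the first $n_0$ steps.* We show by induction that the Gram matrices of $y_0,\dots,y_n$ and $\xi_0,\dots,\xi_n$ differ by $o(1)$ for $n\le n_0$, and that (16) holds for $A_j$, $j<n$. Assume this for some $n<n_0$. By (17) and (20),

$$y_{j+1}=\Phi(y_j)+A_jw_j+o(1)\quad(j<n).$$

Write the basis $f_1,\dots,f_\nu$ of $S_n$ as fixed linear combinations of the $\xi_j$. Let $f_i^N$ be the same combinations of the $y_j$. They are orthonormal up to $o(1)$, and $y_j=\sum_i\langle\xi_j,f_i\rangle f_i^N+o(1)$. Put $Ph=(\langle h,f_i^N\rangle)_i$. For bounded $h\in E$ define

$$\hat h=\sum_i\langle h,f_i^N\rangle f_i+(\|h\|^2-\|Ph\|^2)_+^{1/2}f,$$

where $f\perp S_n$ is a fixed unit vector. The lists $(y_0,\dots,y_n,h)$ and $(\xi_0,\dots,\xi_n,\hat h)$ have the same Gram matrix up to $o(1)$. Lemma 2.3 gives

$$\langle A_nh,y_j\rangle=\langle\Psi'(\xi_n)\hat h,\xi_j\rangle+o(1)\quad(j\le n),\qquad\|A_nh\|=\|\Psi'(\xi_n)\hat h\|+o(1).$$

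By (13), for unit $h$ this yields

$$PA_nh=M_nPh+o(1),\qquad\|A_nh\|\le\chi(\|\xi_n\|^2)^{1/2}+\|\Psi'(\xi_n)\|\,\|Ph\|+o(1).$$

So (16) holds for $A_n$. Hence $w_n$ is bounded and the right side of (20) is $o(1)$.

Now put $z=\Psi(\xi_n)+\Psi'(\xi_n)\hat w_n$. Lemma 2.3 and (20) give

$$\Pi z=\xi_n+\Pi\hat w_n+o(1),\qquad\|z\|^2=\|\xi_n+\hat w_n\|^2+o(1).$$

By (13), $\hat w_n$ therefore satisfies (14) and (15) up to $o(1)$. As $\xi_n$ is regular,

$$\Pi\hat w_n=\Pi v_n+o(1),\qquad\|\hat w_n-\Pi\hat w_n\|^2=\|v_n-\Pi v_n\|^2+o(1).$$

This completes the induction.

*Step 4: the remaining steps in case* (ii). Suppose $y\in E$ satisfies $|\|y\|-\|\xi^*\||\le\delta$ and $\|\Phi(y)-y\|\le\delta$. For unit $h\in E$, Lemma 2.3 and (11) give

$$\|\Phi'(y)h\|\le\chi(\|y\|^2)^{1/2}+B|\langle h,y\rangle|/\|y\|+o(1),$$

$$|\langle\Phi'(y)h,y\rangle-\varphi'(\|y\|^2)\langle h,y\rangle|\le B\delta+o(1).$$

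By the choice of $\delta$, (16) holds for $A=\Phi'(y)$, $Ph=\langle h,y\rangle$ and the starred data.

Put $\tau_n=2^{-2^{n-n_0}}$. We claim that

$$\|\rho_n\|\le\eta\tau_n,\qquad\|w_n\|\le\beta_*\eta\tau_n\qquad(n_0\le n\le n_1). \tag{21}$$

Step 3 and Lemma 2.3 give $\|\rho_{n_0}\|\le\eta/2$ and $|\|y_{n_0}\|-\|\xi^*\||\le\delta/2$. Since $\sum_{n\ge n_0}\beta_*\eta\tau_n<\delta/2$, the sequence stays in the shell $|\|y\|-\|\xi^*\||\le\delta$ while (21) holds. The bound for $\rho_n$ thus implies the bound for $w_n$, by (17). Then (9), (17) and (20) give

$$\|\rho_{n+1}\|\le\tfrac L2\|w_n\|^2+2^{-K}\|\rho_n\|\le\tfrac12\eta\tau_n^2+2^{-K}\eta\tau_n\le\eta\tau_{n+1},$$

because $2^{-K}\le\tau_n/2$. This proves (21).

*Step 5: invertibility on the whole space.* For a fixed matrix $T$, the probability that $\|T\|>N\|Tg\|$ is $O(N^{-1/2})$. Indeed, on that event the component of $g$ along a leading right singular vector has modulus less than $1/N$.

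The matrices $A_n$ do not depend on $g$, and $n_1=O(\log\log N)$. So (17), with $h=g$, shows that with high probability

$$\|\pi_n(A_n)^K\|\le N2^{-K}\le\tfrac12,\qquad\|\sigma_n(A_n)\|=O(N)\qquad(n\le n_1).$$

Since $(I-A_n)\sigma_n(A_n)=I-\pi_n(A_n)^K$, we obtain $\|(I-A_n)^{-1}\|=O(N)$. By (8) and the Banach lemma,

$$\|(I-\Phi'(x))^{-1}\|\le N^2\quad\text{whenever }\|x-y_n\|\le N^{-L-2}.$$

*Step 6: the true iterates.* Let $D_n=\|x_n-y_n\|$. If $D_n\le N^{-L-2}$, then $x_{n+1}$ exists and

$$(I-\Phi'(x_n))(x_{n+1}-y_{n+1})=\Phi(x_n)+\Phi'(x_n)(y_{n+1}-x_n)-y_{n+1}.$$

By (8), the right side differs from the vector (20) by at most $N^LD_n(D_n+\|w_n\|)$. Hence $D_{n+1}\le N^{L+3}(D_n+2^{-K})$. Since $D_0=0$, induction gives

$$D_n\le(2N^{L+3})^n2^{-K}\le2^{-K/2}\quad(n\le n_1+1). \tag{22}$$

Together with Step 3, this proves (i).

In case (ii), apply Kantorovich's theorem with starting point $x_{n_1}$. By (21), (22) and Step 5, its constants satisfy $a'=O(\tau_{n_1})$ and $l'\le N^{L+2}$. The number $\tau_{n_1}$ tends to zero faster than any power of $1/N$. So $2a'$ and $2a'l'$ are both at most $\tau_{n_1}^{1/2}$.

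By (3), the iterates converge to a solution $x^*$, with $\|x_n-x^*\|\le\tau_n^{1/2}$ for $n\ge n_1$. For $n_0\le n<n_1$, summing (21) and using (22) gives $\|x_n-x^*\|=O(\tau_n^{1/2})$. The earlier errors are bounded. This proves (18) with $\omega=2^{-2^{-n_0-1}}$. Uniform convergence of the inner products follows from (i) and (18).

*Step 7: the converse.* Suppose $\xi_0,\dots,\xi_{n-1}\in\overline U(0,r)$. By (i), $\|x_n\|\to\|\xi_n\|$ in probability. The event in (iii) has probability bounded away from zero along a subsequence, so $\|\xi_n\|\le r$. In the same way $\|\xi_k-\xi_n\|\le\alpha_n$ for $k\ge n$. Thus $\xi_n$ converges in $\overline U(0,r)$, where all points are regular. ■

We next derive a scalar criterion. Assume that

$$\kappa(s,t,q)=\sum_{i,j,k\ge0}\kappa_{ijk}s^it^jq^k,\qquad\psi(t):=\sum_{i,j,k\ge0}|\kappa_{ijk}|t^{i+j+k}<\infty\quad(0\le t<R^2). \tag{23}$$

Then $\kappa_{ijk}=\kappa_{jik}$ and $\chi(t)=\kappa_q(t,t,t)$. In particular $\chi\le\psi'$ and $|\varphi'|\le\psi'$.

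For a list $u=(u_0,\dots,u_n)$ in $\ell^2$, put $\Gamma(u)=\sum_{i,j}|\langle u_i,u_j\rangle|$ and $s_j=\sum_{i<j}u_i$. Define a new list $\tilde u$ by

$$\tilde u_0+\dots+\tilde u_j=\Psi(s_j)+\Psi'(s_j)u_j\quad(0\le j\le n).$$

LEMMA 2.6. *If $\Gamma(u)<R^2$ and $h\in\ell^2$, then*

$$\Gamma(\tilde u)\le\psi(\Gamma(u)), \tag{24}$$

$$\sum_j|\langle\Psi'(s_{n+1})h,\tilde u_j\rangle|\le\psi'(\Gamma(u))\sum_j|\langle h,u_j\rangle|. \tag{25}$$

*If all $\kappa_{ijk}$ and all $\langle u_i,u_j\rangle$ are nonnegative, then so are all $\langle\tilde u_i,\tilde u_j\rangle$. For this last assertion, $\Gamma(u_0,\dots,u_{n-1})<R^2$ suffices.*

Proof. Put $x(\lambda)=\sum\lambda_iu_i$. For a function $f(\lambda)$, let $T_jf$ be the value of $f+\partial f/\partial\lambda_j$ at the point with $\lambda_i=1$ for $i<j$ and $\lambda_i=0$ otherwise. Put $T_{-1}=0$ and $\Lambda_j=T_j-T_{j-1}$. Then $\tilde u_j=\Lambda_j\Psi(x(\cdot))$.

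On a monomial $\lambda^\alpha$, the functional $T_j$ equals $1$ if $\alpha_j\le1$ and $\alpha_i=0$ for all $i>j$. Otherwise it equals $0$. This value is nondecreasing in $j$, so

$$\Lambda_j\lambda^\alpha\ge0,\qquad\sum_j\Lambda_j\lambda^\alpha\le1.$$

By (7) and (23), $\langle\Psi(x(\lambda)),\Psi(x(\mu))\rangle$ is a power series converging absolutely near the closed unit cube. The moduli of its coefficients sum to at most $\psi(\Gamma(u))$. Applying $\Lambda_i$ in $\lambda$ and $\Lambda_j$ in $\mu$ proves (24). It also proves the assertion on signs, for which the series is needed only near points with $\lambda_n=\mu_n=0$.

For (25), use

$$\langle\Psi'(x)h,\Psi(y)\rangle=2\kappa_s\langle h,x\rangle+\kappa_q\langle h,y\rangle$$

with $x=s_{n+1}$ and $y=x(\mu)$. The moduli of the coefficients of this series in $\mu$ sum to at most

$$\sum_{i,j,k}(2i+k)|\kappa_{ijk}|\Gamma(u)^{i+j+k-1}\cdot\sum_j|\langle h,u_j\rangle|.$$

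By symmetry the first factor is $\psi'(\Gamma(u))$. Now apply the $\Lambda_j$. ■

THEOREM 2.7. *Assume Condition C and* (23), *with $\kappa_{000}>0$. Put $p(t)=\psi(t)-t$, and let $0<r<R$.*

(i) *If $p(r^2)<0$, then with high probability Newton's method for* (6) *is well defined, remains in $U(0,r)$, and converges to a solution there. All conclusions of Theorem* 2.5(ii) *hold.*

(ii) *If all $\kappa_{ijk}\ge0$, $p'(r^2)<0$ and $p(r^2)>0$, then there is an $n$, independent of $N$, such that $\|x_n\|>r$ with high probability.*

Proof. Suppose that $\xi_0,\dots,\xi_n$ are defined. Let $v=(v_0,\dots,v_{n-1})$ and $\gamma_n=\Gamma(v)$, with $\gamma_0=0$. Then $\|\xi_n\|^2\le\gamma_n$, and $\tilde v=v$ by (12).

Assume that $\gamma_n<R^2$ and $\psi'(\gamma_n)<1$. By (25), $M_n$ is a strict contraction for the norm $\sum_j|\langle h,v_j\rangle|$ on $S_n$. Also $\chi(\|\xi_n\|^2)<1$. By Lemma 2.1, $\xi_n$ is regular and $\Psi'(\xi_n)$ has spectral radius less than $1$. Hence $v_n=\lim_kh_k$, where

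$$h_0=0,\qquad h_{k+1}=\Psi(\xi_n)-\xi_n+\Psi'(\xi_n)h_k.$$

The operation $u\mapsto\tilde u$ takes the list $(v,h_k)$ to $(v,h_{k+1})$.

(i) Let $t^*<r^2$ be the least positive zero of $p$. Convexity gives $\psi'(t^*)<1$. If $\gamma_n\le t^*$, then (24) gives $\Gamma(v,h_k)\le t^*$ for all $k$, so $\gamma_{n+1}\le t^*$. Thus all $\xi_n$ are regular.

Since $\|\xi_k-\xi_n\|^2\le\gamma_k-\gamma_n$ for $k\ge n$, the sequence converges to a fixed point $\xi^*\ne0$ with $\|\xi^*\|^2\le t^*$. There $\chi<1$ and $|\varphi'|<1$, so $\xi^*$ is regular. Apply Theorem 2.5(ii).

(ii) As long as the iterates lie in $\overline U(0,r)$, induction and the last part of Lemma 2.6 show that they are regular, that all $\langle v_i,v_j\rangle\ge0$, and that $\gamma_n=\|\xi_n\|^2$. If they never left this ball, they would converge as in (i) to a fixed point $\xi^*$. Since now $\varphi=\psi$, we would get $p(\|\xi^*\|^2)=0$.

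But $p$ decreases on $[0,r^2]$ and $p(r^2)>0$. So there is a first $n$ with $\|\xi_n\|>r$, and Theorem 2.5(i) applies. ■

## 3. Applications and concluding remarks

We first verify Condition C. Below, $\Delta$ is the componentwise Laplacian, and $\langle\cdot,\cdot\rangle_{\rm HS}$ is the sum of the products of corresponding entries of two tensors.

PROPOSITION 3.1. (a) *Let $G_N$ be twice differentiable on $U(0,R)$, $R<\infty$, with $\|G(0)\|$, $\|G'(0)\|$ and $\sup\|G''\|$ bounded in $N$. This is so under* (4) *with fixed constants. Then every subsequence has a further subsequence satisfying Condition C.*

(b) *Let $G_N$ be polynomial of degree at most a fixed $D$, and let $Z$ be centered Gaussian with covariance $I/N$. Suppose that for some $\delta>0$ every homogeneous part $H$ of $G$ satisfies the spreading condition*

$$\mathbb E\|H'(Z)\|^2=O(N^{1-\delta}) \tag{26}$$

*in the operator norm, and that the following finite limits exist:*

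$$\kappa_{ijk}=\lim_{N\to\infty}\frac{\big\langle(\Delta^iG)^{(k)}(0),(\Delta^jG)^{(k)}(0)\big\rangle_{\rm HS}}{2^{i+j}\,i!\,j!\,k!\,N^{i+j+k}}. \tag{27}$$

*Then Condition C and* (23) *hold with $R=\infty$ and these coefficients.*

(c) *Let $G(x)=N^{-1/2}f(\sqrt N x)$, where a fixed $f\in C^2(\mathbb R)$ with bounded $f',f''$ acts componentwise. Then Condition C holds with $R=\infty$ and $\kappa(s,t,q)=\mathbb Ef(X)f(Y)$, where $X,Y$ are centered jointly Gaussian with variances $s,t$ and covariance $q$.*

Proof. Write $E=V\mathbb R^m$, where $V$ is a uniformly distributed linear isometry.

(a) Conditions (8) and (9) are immediate. The means $\mathbb E\langle G(Vx),G(Vy)\rangle$ depend only on the Gram matrix of $x,y$. They are bounded and Lipschitz in $x,y$, uniformly in $N$. Applying the Arzelà–Ascoli theorem with $x,y\in\mathbb R^2$, we find a subsequence along which they converge uniformly.

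For fixed $x,y$, concentration of measure on $SO(N)$ [13] bounds the probability of a deviation $\varepsilon$ from the mean by $C\exp(-\varepsilon^2N/C)$. An $\varepsilon$-net of the pairs $(x,y)$ has at most $(C/\varepsilon)^{2m}$ elements. A union bound proves (10).

The limit defines a continuous positive semidefinite kernel on the ball of $\ell^2$, so it has the form (7) for some $\Psi$ with values in $\ell^2$. Norms of fixed linear combinations of values pass to the limit. Hence $\Psi$ is Lipschitz and

$$\|\Psi(x+h+k)-\Psi(x+h)-\Psi(x+k)+\Psi(x)\|\le L\|h\|\,\|k\|.$$

This inequality makes the quotients $2^j(\Psi(x+2^{-j}h)-\Psi(x))$ converge, with error $O(2^{-j}\|h\|^2)$, to a bounded additive function of $h$ which is $L$-Lipschitz in $x$. Thus $\Psi$ is a model.

(b) For each $k$ the matrix $(\kappa_{ijk})_{i,j}$ is positive semidefinite. Write $\kappa_{ijk}=\langle u_{ik},u_{jk}\rangle$. After an isometric embedding of its range space in $\ell^2$,

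$$\Psi(x)=\bigoplus_k\sum_i\|x\|^{2i}\,u_{ik}\otimes x^{\otimes k}$$

is a model with the required kernel. By (27), $\|G^{(k)}(0)\|_{\rm HS}=O(N^{k/2})$, which gives (8).

Let $W$ be an $N\times m$ matrix of independent centered Gaussians of variance $1/N$. Put $s=\|x\|^2$ and $q=\langle x,y\rangle$. Wick's formula gives

$$\mathbb E\langle G(Wx),G(Wy)\rangle=\sum_k\frac{q^k}{k!N^k}\big\langle\mathbb EG^{(k)}(Wx),\mathbb EG^{(k)}(Wy)\big\rangle_{\rm HS},$$

$$\mathbb EG^{(k)}(Wx)=\sum_i\frac{s^i}{i!(2N)^i}(\Delta^iG)^{(k)}(0).$$

So the means tend to $\kappa$ uniformly on bounded sets. The same formulas show that $\mathbb E\|H(Z)\|^2=O(1)$ for each homogeneous part $H$.

For two such parts $H_1,H_2$, let $Y(x,y)$ be $\langle H_1(Wx),H_2(Wy)\rangle$ minus its mean. For a standard Gaussian vector one has $\mathbb E|f-\mathbb Ef|\le C\,\mathbb E\|\nabla f\|$ with an absolute constant [15]. Together with (26) and the Cauchy–Schwarz inequality, this gives $\mathbb E|Y(x,y)|=O(N^{-\delta/2})$ for bounded $x,y$.

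By polarization, the same bound holds for each of the at most $m^{2D}$ entries of the multilinear form associated with $Y$. Therefore

$$\mathbb E\sup_{\|x\|,\|y\|\le1}|Y(x,y)|=O(m^{2D}N^{-\delta/2})\to0.$$

We may take $V=W(W^TW)^{-1/2}$, and $\mathbb E\|W^TW-I\|_{\rm HS}^2=O(m^2/N)$. This proves (10). It also shows that, with high probability, each $H$ is bounded by a constant on the unit ball of $E$. Polarization then gives (9).

(c) Take $\Psi(x)=f(\sum_ix^{(i)}g_i)\in L^2\cong\ell^2$, with independent standard Gaussians $g_i$. Its derivative is $\sqrt3\|f''\|_\infty$-Lipschitz. We have

$$\|(G'(x)-G'(y))h\|\le\|f''\|_\infty\sqrt N\,\|(x-y)\circ h\|.$$

This gives (8). It gives (9) by part (b) applied to $\sqrt N\,x\circ x$, for which the left side of (26) is $O(\log N)$.

Two fixed coordinates of a uniform point on the sphere of radius $\sqrt N$ converge, with all moments, to independent standard Gaussians. Hence the means tend to $\kappa$. Since $G$ is uniformly Lipschitz, (10) follows as in (a). ■

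Under (4), Lemma 2.3 gives $\|\Psi'(x)\|\le c\|x\|$. Every point of the domain in the ball $U(0,1/c)$ used in [1] is then regular, so both directions of Theorem 2.5 apply on smaller closed balls. With one further assumption we obtain a criterion in the constants of Condition B.

COROLLARY 3.2. *Let $G_N$ satisfy* (4) *on $U(0,R)$, with fixed constants and $0<\sqrt2a<R<\infty$. Assume that $\sup\|\Delta G_N\|=o(N)$, as holds for holomorphic maps of $\mathbb C^{N/2}$. If*

$$a\min\Big\{c,\ b+\tfrac{\sqrt2}{3}ad\Big\}<1,$$

*then with high probability Newton's method for $F_Q$ converges to a solution in $U(0,\sqrt2a)$.*

Proof. By Proposition 3.1(a), it suffices to treat a subsequence satisfying Condition C. If $\Psi(0)=0$, then $\|G(0)\|\to0$ and Condition A applies for large $N$. So let $\Psi(0)\ne0$.

Fix $R'\in(\sqrt2a,R)$, and let $H$ be the harmonic extension of $G$ from the sphere of radius $R'$. The maximum principle gives $\|G-H\|\le R'^2\sup\|\Delta G\|/(2N)\to0$ in that ball. By the addition theorem for spherical harmonics,

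$$\mathbb E\langle H(Vx),H(Vy)\rangle=\sum_kh_{k,N}(\|x\|\,\|y\|)^kP_{k,N}\Big(\frac{\langle x,y\rangle}{\|x\|\,\|y\|}\Big),$$

where $h_{k,N}\ge0$ and $\sum_kh_{k,N}R'^{2k}=O(1)$. The normalized Gegenbauer polynomials satisfy $|P_{k,N}|\le1$ and $P_{k,N}(z)\to z^k$ on $[-1,1]$. A diagonal argument shows that (23) holds on the ball of radius $R'$, with $\kappa(s,t,q)=\psi(q)$.

For $\|x\|=r=\sqrt2a$, the bounds (4) now give

$$\psi(r^2)=\|\Psi(0)\|^2+\|\Psi(x)-\Psi(0)\|^2\le a^2+\Big(\min\Big\{\frac{cr^2}2,\ \frac{br^2}2+\frac{dr^3}6\Big\}\Big)^2<r^2.$$

Apply Theorem 2.7(i). ■

For these operators and most $Q$, the maximum in Condition B becomes a minimum and the factor $2$ disappears.

REMARK 3.3. Consider quadratic systems with $G'(0)=0$ which satisfy Proposition 3.1(b), and let $a=\lim\|G(0)\|>0$. The criterion of Theorem 2.7 becomes

$$2|\kappa_{100}|+2a\sqrt{\kappa_{110}+\kappa_{002}}<1,$$

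where

$$\kappa_{100}=\lim\frac{\langle G(0),\Delta G\rangle}{2N},\qquad\kappa_{110}=\lim\frac{\|\Delta G\|^2}{4N^2},\qquad\kappa_{002}=\lim\frac{\|G''\|_{\rm HS}^2}{2N^2}.$$

The converse applies when $\kappa_{100}\ge0$. In any degree, (27) shows that it applies when $G$ has nonnegative coefficients, and also when $G$ is harmonic.

In Example 1.1 we get $\kappa=a^2+st+2q^2$ and $p(t)=a^2-t+3t^2$. This proves the assertions made there.

REMARK 3.4. In general the iterates do not follow the scalar sequence $t_0=0$, $t_{n+1}=t_n-p(t_n)/p'(t_n)$, even when $p$ gives the exact threshold. In Example 1.1 with $a<1/\sqrt{12}$, relations (14) and (15) give

$$\|\xi_2\|^2=a^2+\frac{3a^4}{1-4a^2},\qquad\text{whereas}\qquad t_2=a^2+\frac{3a^4}{1-6a^2}.$$

This is why Theorem 2.5 is stated for the whole Gram matrix.

REMARK 3.5. Three examples show the role of the hypotheses. Let $e$ be a unit vector.

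For $G(x)=(a+\|x\|^2/2)e$ we have $p(t)=(a+t/2)^2-t$, and Theorem 2.7 returns Kantorovich's threshold $a=1/2$. Above it (6) has no solution. So the assumption on $\Delta G$ cannot be removed from Corollary 3.2.

For $G(x)=a(1-\|x\|^2)e$ the iteration is scalar. It stays in $\overline U(0,a)$ and converges for every $a>0$, as Theorem 2.5 predicts. The choice $a=0.55$, $r=0.6$ shows that the sign condition in Theorem 2.7(ii) is needed.

For $G(x)=(a+N\langle x,e\rangle^2)e$, the limits (27) exist, $p$ takes negative values for small $a$, and (26) holds only with $\delta=0$. Equation (6) has no solution when $4aN\langle Qe,e\rangle^2>1$. For every $a>0$ this event has a positive limiting probability. So the exponent in (26) cannot be raised to $1$.

REMARK 3.6. The results are asymptotic in $N$ and do not certify an individual $Q$. Theorem 2.7 does not decide the case of a double zero of $p$. Nothing is asserted about the iterates after the model has reached a point which is not regular.
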